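\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Determinants of Polynomial Matrices in a Fixed Number of Variables:
a Nearly Optimal Monte Carlo Algorithm over Fields and a Faster
Division-Free Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two methods for the determinant of a matrix of order $n$ whose
entries have degree at most $p$ in each of $s$ variables, $s$ fixed.
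The first is deterministic and division-free and uses
$\sO((n^\omega+n^{s+1})p^s)$ operations in any commutative coefficient ring.
The second is Monte Carlo and uses $\sO((n^\omega+n^s)p^s)$ operations in any
coefficient field, for every input. For $s\ge3$ this is softly linear in the
dense size of the result. Over infinite fields the second bound is optimal up
to logarithmic factors and, for $s\le2$, a factor $n^\varepsilon$.
We also evaluate both methods for integer coefficients.
\end{abstract}

\section{Introduction}

When a determinant is computed in a polynomial ring, the time depends both on
the number of operations on the entries and on the growth of the intermediate
polynomials. The question goes back to the early years of computer algebra
\cite{HS}.

Malaschonok \cite{Mal95} combined Dodgson's method \cite{Dod} with his
one-pass method. The combined algorithm works over an integral domain and
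makes about $7n^3/12$ multiplications and exact divisions. For entries of
degree $p$ in each of $s$ variables he obtained $O(n^{2s+3}p^{2s})$
coefficient operations, and for integer coefficients of length $l$ he obtained
$O(n^{2s+5}p^{2s}l^2)$ word operations, with classical arithmetic.

Much has been gained since then. Let $2<\omega\le3$ be such that matrices of
order $n$ over the coefficient ring can be multiplied by a bilinear algorithm
in $O(n^\omega)$ operations. Kaltofen and Villard \cite{KV} computed the
determinant without divisions with an exponent $\kappa>\omega$, about $2.7$ in
their paper. Villard \cite{Vil} recently reached $O(n^\omega)$ ring
operations. If his algorithm is applied to polynomial entries and their
degrees are tracked, it costs $\sO(n^{s+2}p^s)$ coefficient operations.

Over a field, the case $s=1$ costs $\sO(n^\omega p)$, by Storjohann \cite{Sto}
and, deterministically, by Labahn, Neiger and Zhou \cite{LNZ}. Kronecker
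substitution then gives $\sO(n^{s+\omega-1}p^s)$ for all $s$. For $s\ge2$ and
bounded $p$, the randomized characteristic polynomial method of \cite{KV} can
be applied to two variables at a time, which lowers the exponent of $n$ to
$s+\kappa-2$. We know of no better bounds. All of them exceed the number
$(np+1)^s$ of coefficients of the determinant by a power of $n$. Here we
remove this gap over fields for $s\ge3$, and reach the cost of one matrix
product for $s=2$.

Throughout, $s\ge1$ is fixed, and $A$ is a matrix of order $n\ge2$ whose
entries have degree at most $p\ge1$ in each of $x_1,\dots,x_s$. Polynomials
are stored densely. The symbol $\sO$ hides powers of the logarithms of the
parameters. Nothing is assumed about the minors or the rank of $A$.

\begin{theorem}
The coefficients of $\det A$ can be computed within the following bounds.
\begin{enumerate}
\item Over $R[x_1,\dots,x_s]$, where $R$ is any commutative ring with unit:
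$$\sO\big((n^\omega+n^{s+1})\,p^s\big)$$
additions, subtractions and multiplications in $R$, deterministically and
without divisions or tests.
\item Over $K[x_1,\dots,x_s]$, where $K$ is any field:
$$\sO\big((n^\omega+n^{s})\,p^s\big)$$
operations in $K$, by a Monte Carlo algorithm.
\item Over $\ZZ[x_1,\dots,x_s]$, with coefficients of absolute value less than
$2^l$, $l\ge1$: $\sO(n^{s+2}p^sl)$ bit operations, deterministically.
\item For the same integer input: $\sO((n^{\omega+1}+n^{s+1})p^sl)$ bit
operations, by a Monte Carlo algorithm.
\end{enumerate}
Conversely, if $K$ is infinite and $\omega_K$ is the exponent of matrix
multiplication over $K$, then every algebraic algorithm for the problem in
part 2, deterministic or Monte Carlo, needs $\Omega((n^{\omega_K}+n^s)p^s)$
operations.
\end{theorem}

A Monte Carlo algorithm errs with probability at most $1/3$ on every input.
A majority vote reduces this to $\varepsilon$ at the price of a factor
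$O(\log(1/\varepsilon))$. As usual, the algorithm may draw random elements
from a finite subset of the field. For $s\ge3$, part 2 gives $\sO((np)^s)$
even with classical matrix multiplication. For $s=1$, part 1 gives over every
ring the bound $\sO(n^\omega p)$ known over fields. For $s\ge2$, it improves
the deterministic bound even over fields.

Both methods use the main idea of Villard \cite{Vil}: continue a block Krylov
sequence to twice its length, then halve the block size. Section 3 stays close
to his algorithm. It adds a deformation in which $x_1$ itself is the Krylov
variable, and whose required precision does not depend on $p$. Section 4 uses
no deformation, and this saves the last factor $n$. Without a deformation,
however, halving the blocks may lose factors of the determinant, as happens for
$A=fI$. We recover these as invariant factors, whose degrees are small enough
for interpolation at the step where they are lost. Trading block size against
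the size of invariant factors is an idea known from the integer and univariate
cases \cite{EGV,Sto}.

\section{Block Krylov method}

This section recalls known material \cite{Cop,KV,Vil}. We use three results
from the literature.

\begin{itemize}
\item[(F1)] Over any commutative ring, matrices of order $m$ and degree at most
$L$ are multiplied in $\sO(m^\omega L)$ operations. The same bound holds for
inverting, to precision $L$, a matrix power series with constant term $I$.
No divisions are needed, and Kronecker substitution extends multiplication to
a fixed number of variables. Over a field, evaluation and interpolation on a
product grid, and shifts of the variables, take softly linear time
\cite{CK,GG}.
\item[(F2)] Let $K$ be a field and $T\in K[\lambda]^{m\times m}$. A column
reduced basis of the module
$\{(u,v)\in K[\lambda]^{2m}: Tu\equiv v \bmod \lambda^\sigma\}$ is computed in
$\sO(m^\omega\sigma)$ operations \cite{GJV}. \emph{Column reduced} means that
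the leading coefficient vectors of the columns are linearly independent. An
element of degree at most $L$ is then a combination of the basis columns of
degree at most $L$.
\item[(F3)] The Smith form of a nonsingular matrix of order $m$ and degree at
most $L$ over $K[\lambda]$ is computed by a Las Vegas algorithm in expected
$\sO(m^\omega L)$ operations, provided that $|K|$ exceeds a fixed polynomial
in $mL$ \cite[Prop.~41]{Sto}.
\end{itemize}

Let $\Lambda$ be a commutative ring, and let
$$P=\lambda^dI+P_1\lambda^{d-1}+\dots+P_d\in\Lambda[\lambda]^{n\times n},
\qquad N=nd.$$
The module $V=\Lambda[\lambda]^n/P\Lambda[\lambda]^n$ is free of rank $N$ over
$\Lambda$. Its elements are represented by the columns of degree less than
$d$. Multiplication by $\lambda$ on $V$ is given by the block companion matrix
$M$, and $\det(\lambda I-M)=\det P$.

We expand $P^{-1}$ in powers of $1/\lambda$. A polynomial row $\xi$ defines a
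linear form on $V$, which sends $v$ to the coefficient of $\lambda^{-1}$ in
$\xi P^{-1}v$. Every linear form comes from exactly one row of degree less
than $d$. Indeed, the coefficient of $\lambda^{-1}$ in $\lambda^{a+b}P^{-1}$
is $0$ for $a+b<d-1$ and $I$ for $a+b=d-1$, so the matrix of the pairing is
invertible.

Let $X\in\Lambda[\lambda]^{m\times n}$ and $Y\in\Lambda[\lambda]^{n\times m}$
have degree less than $d$. Regarding them also as $m$ linear forms on $V$ and
$m$ elements of $V$, we have
$$F=XP^{-1}Y=\sum_{i\ge0}H_i\lambda^{-i-1},\qquad H_i=XM^iY.$$
Let $\cX_L$ have the block rows $XM^i$, and let $\cY_L$ have the block columns
$M^iY$, for $0\le i<L$. Then
$$\cH_L:=(H_{i+j})_{0\le i,j<L}=\cX_L\cY_L.$$
A column $u=\sum_ju_j\lambda^j\in\Lambda[\lambda]^m$ is a \emph{relation} if
$Fu$ is a polynomial, that is, if
\begin{equation}\label{rel}
\sum_jH_{i+j}u_j=0\qquad\text{for all } i\ge0 .
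\end{equation}

\begin{lemma}\label{cont}
Let $D$ be a matrix of order $m$ whose columns are relations of degrees
$\delta_1,\dots,\delta_m\le L$. Suppose that the matrix of their leading
coefficients is $I$, or that it is invertible and $\Lambda$ is a field. Then
$H_0,\dots,H_{4L}$ are obtained from $D$ and $H_0,\dots,H_{L-1}$ in
$\sO(m^\omega L)$ operations. In the first case no division is used.
\end{lemma}

\begin{proof}
The polynomial matrix $U=FD$ is the polynomial part of
$(\sum_{i<L}H_i\lambda^{-i-1})D$. Put $z=1/\lambda$ and
$Z=\diag(z^{\delta_1},\dots,z^{\delta_m})$. Then $UZ$ and $DZ$ are polynomial
in $z$, and the constant term of $DZ$ is the matrix of leading coefficients.
Expand $F=(UZ)(DZ)^{-1}$ modulo $z^{4L+2}$ by (F1).
\end{proof}

\begin{lemma}\label{square}
Suppose that $mL=N$ and that $\cH_L$ is invertible. Let $D_0,\dots,D_{L-1}$
be the solution of
\begin{equation}\label{hank}
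\sum_{j<L}H_{i+j}D_j=-H_{i+L},\qquad 0\le i<L .
\end{equation}
Then the columns of $D=\lambda^LI+\sum_{j<L}D_j\lambda^j$ are relations.
If $m=1$, then $D=\det P$.
\end{lemma}

\begin{proof}
The matrices $\cX_L$ and $\cY_L$ are square, so both are invertible. Hence
(\ref{hank}) gives $M^LY+\sum_{j<L}M^jYD_j=0$, which implies (\ref{rel}).
For $m=1$ it also shows that $\cY_L^{-1}M\cY_L$ is the companion matrix of $D$.
\end{proof}

\section{Division-free algorithm}

Let $A$ be a matrix over $R[x_1,\dots,x_s]$. After bordering it with an
identity block, we may assume that $n$ is a power of two. Rows and columns are
numbered from $0$ in this section. Put $\lambda=x_1$, $y=(x_2,\dots,x_s)$ and
$q=p+1$. Let $J$ have ones just below the diagonal and zeros elsewhere. We
apply Section 2 over $\Lambda=R[t,y]$ to
$$P=\lambda^{2q}I-J+tA(\lambda,y),\qquad d=2q,\quad N=2qn .$$
The coefficient of $t^n$ in $\det P$ is $\det A$. The use of a parameter to
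avoid divisions is due to Strassen \cite{Str}. For constant matrices, a
nilpotent starting point occurs in a construction communicated by Giesbrecht
and reported in \cite{Vil}.

For $k=1,2,4,\dots,n$, put $m=n/k$ and $L=2qk$, so that $mL=N$. As in
\cite{Vil}, let $F_k$ be the submatrix of $P^{-1}$ in the rows $ka+k-1$ and
the columns $kb$, where $0\le a,b<m$. Thus $F_1=P^{-1}$, and $F_{2k}$ is the
submatrix of $F_k$ in the odd rows and the even columns. Write
$F_k=\sum_iH_i^{(k)}\lambda^{-i-1}$.

\begin{lemma}\label{deform}
(a) Modulo $t$, the matrix $\cH_L$ of $F_k$ has identity blocks on its
antidiagonal and zero blocks elsewhere.

(b) For $i\le4L$, the entries of $H_i^{(k)}$ have degree less than $8k$ in
$t$ and less than $8kp$ in each of $x_2,\dots,x_s$.
\end{lemma}

\begin{proof}
Put $G=(\lambda^{2q}I-J)^{-1}$. Its entry $(a,b)$ is $\lambda^{-2q(a-b+1)}$
for $a\ge b$ and $0$ otherwise. We have
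\begin{equation}\label{neu}
P^{-1}=\sum_{j\ge0}(-t)^j\,G(AG)^j .
\end{equation}
Modulo $t$, the entry $(a,b)$ of $F_k$ is therefore $\lambda^{-L(a-b+1)}$ for
$a\ge b$ and $0$ otherwise. So $F_k\equiv\lambda^{-L}I+O(\lambda^{-2L})$,
which is (a).

The term of index $j$ in (\ref{neu}) has degree at most
$-2q(j+1)+jp\le-q(j+2)$ in $\lambda$. It contributes to $H_i^{(k)}$ only if
$q(j+2)\le i+1\le 8qk+1$, and then $j<8k$. Its degree in each of
$x_2,\dots,x_s$ is at most $jp$. This is (b).
\end{proof}

By (b), the matrices $H_0^{(k)},\dots,H_{4L}^{(k)}$ can be read off from their
images over
$$\Lambda_k=R[t,y]\big/\big(t^{8k},\,x_2^{8kp},\dots,x_s^{8kp}\big).$$
By (a), $\cH_L$ is invertible over $\Lambda_k$, since $t$ is nilpotent there.

The algorithm first finds $H^{(1)}_0,\dots,H^{(1)}_{4q}$ by expanding $P^{-1}$
over $\Lambda_1$. Step $k$, for $k=1,2,4,\dots,n$, starts from the exact
matrices $H_0^{(k)},\dots,H_{2L}^{(k)}$ and does the following.
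\begin{enumerate}
\item Solve (\ref{hank}) over $\Lambda_k$ to get $D$.
\item If $k<n$, compute $H_0^{(k)},\dots,H_{4L}^{(k)}$ over $\Lambda_k$ by
Lemma \ref{cont}. Pass their submatrices in the odd rows and even columns to
step $2k$.
\item If $k=n$, return the coefficient of $t^n$ in $D$.
\end{enumerate}

Lemmas \ref{square} and \ref{deform} show that each step passes exact data to
the next. In the last step $D$ is the image of $\det P$ in
$\Lambda_n[\lambda]$. Since $\det P$ has degree at most $n$ in $t$ and at most
$np$ in each of $x_2,\dots,x_s$, the output is $\det A$.

\section{Invariant factor algorithm}

Now let $K$ be a field. We number the monic invariant factors of a nonsingular
polynomial matrix of order $n$ in decreasing order, so that $f_{j+1}$ divides
$f_j$, and we put $f_j=1$ for $j>n$.

\subsection*{One variable}

Take $\Lambda=K$ in Section 2, and let $f_1,f_2,\dots$ be the invariant
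factors of $P$, so that $V\cong\bigoplus_jK[\lambda]/(f_j)$. Fix $m$ and $L$
with $mL\ge N$, and put $\nu=\deg(f_1\cdots f_m)$. Call the pair $(X,Y)$
\emph{good} if $\rank\cH_L\ge\nu$. The next two lemmas are versions of results
in \cite[\S2]{KV}. We prove them in the form needed here.

\begin{lemma}\label{good}
There is a nonzero polynomial of degree at most $2N$ in the coefficients of
$X$ and $Y$ such that every pair at which it does not vanish is good.
\end{lemma}

\begin{proof}
The entries of $\cH_L$ are bilinear in $X$ and $Y$. It suffices to find one
good pair, for then a suitable minor of order $\nu$ is the required polynomial.

We first balance degrees by Rosenbrock's procedure \cite{Ros}. Start with
$D=\diag(f_1,\dots,f_m)$. Its column degrees $\delta_j$ add up to
$\deg\det D=\nu$, and we maintain this property. It implies that the matrix of
leading coefficients is invertible, so we can make that matrix $I$ by a
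constant left factor. Suppose that $\delta_a\ge\delta_b+2$, and add $\lambda$
times row $b$ to row $a$. Column $b$ now has degree $\delta_b+1$, and its
leading coefficient is the unit vector $e_a$. The other column degrees do not
increase. The coefficient of $\lambda^{\delta_a}$ in column $a$ is $ce_a$ for
some $c\in K$. Subtract $c\lambda^{\delta_a-\delta_b-1}$ times column $b$ from
column $a$. The new column degrees are bounded by the old ones with
$(\delta_a,\delta_b)$ replaced by $(\delta_a-1,\delta_b+1)$. These bounds
still add up to $\deg\det D$, so they are attained.

The sum $\sum\delta_j^2$ decreases, so the procedure stops. We obtain a matrix
$D$ that is unimodularly equivalent to $\diag(f_1,\dots,f_m)$, has leading
coefficient matrix $I$, and has all $\delta_j\le\lceil\nu/m\rceil\le L$.
Modulo its columns, every vector reduces to one of degree less than $L$.

It follows that the submodule $W_0=\bigoplus_{j\le m}K[\lambda]/(f_j)$ of $V$
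has $m$ generators $Y$ for which the columns of $\cY_L$ span $W_0$. The dual
module of $W_0$ is isomorphic to $W_0$. Hence there are also $m$ linear forms
$X$ on $W_0$ for which $\cX_L$ is injective on $W_0$. Extend these forms to
$V$. Then $\rank\cX_L\cY_L=\nu$.
\end{proof}

\begin{lemma}\label{line}
If $(X,Y)$ is good and $K$ is large enough for (F3), then $f_1,\dots,f_m$ and
$H_0,\dots,H_{4L}$ can be computed from $H_0,\dots,H_{2L}$ alone, in expected
$\sO(m^\omega L)$ operations.
\end{lemma}

\begin{proof}
Let $W\subseteq V$ be the image of the map $\varphi:K[\lambda]^m\to V$ given
by $\varphi(u)=\sum_jM^jYu_j$. As for any submodule, the $j$-th invariant
factor of $W$ divides $f_j$. It equals $1$ for $j>m$, because $W$ has $m$
generators. Thus
$$\nu\le\rank\cX_L\cY_L\le\rank\cY_L\le\dim W\le\nu .$$
Equality throughout shows that $W$ has the invariant factors $f_1,\dots,f_m$,
that the columns of $\cY_L$ span $W$, and that $\cX_L$ is injective on $W$.

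The left side of (\ref{rel}) is $XM^i\varphi(u)$. So the module of relations
is $\ker\varphi$, and $u$ is a relation as soon as (\ref{rel}) holds for
$i<L$. Expressing $M^LY$ through $\cY_L$ gives a monic matrix of relations of
degree $L$. Division by this matrix shows that the relations of degree at most
$L$ generate $\ker\varphi$.

Put $T=\sum_{i=0}^{2L}H_i\lambda^{2L-i}$ and $\Theta=\lambda^{2L+1}F-T$. The
series $\Theta$ has only negative powers of $\lambda$. We claim that the
solutions of degree at most $L$ of
\begin{equation}\label{pade}
Tu\equiv v\pmod{\lambda^{2L+1}}
\end{equation}
are exactly the pairs $(u,-\Theta u)$ in which $u$ is a relation of degree at
most $L$. If $u$ is a relation, then $\Theta u=\lambda^{2L+1}Fu-Tu$ is a
polynomial of degree less than $\deg u$, and $(u,-\Theta u)$ is a solution.
Conversely, let $(u,v)$ be a solution of degree at most $L$. For $0\le i<L$,
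the coefficient of $\lambda^{2L-i}$ in $Tu$ vanishes, and this coefficient is
$\sum_jH_{i+j}u_j$. So $u$ is a relation. Then $v\equiv-\Theta u$, and the
degree bounds give $v=-\Theta u$.

Compute a column reduced basis for (\ref{pade}) by (F2), and keep its columns
of degree at most $L$. Their upper halves generate $\ker\varphi$. They are
independent over $K[\lambda]$, since $u\mapsto(u,-\Theta u)$ is linear. So they
form a basis $D$ of $\ker\varphi$, which is a module of rank $m$. The lower
halves have smaller degrees, so $D$ is column reduced. Lemma \ref{cont} now
gives $H_0,\dots,H_{4L}$. Finally, $K[\lambda]^m/DK[\lambda]^m\cong W$, so the
Smith form of $D$ gives $f_1,\dots,f_m$.
\end{proof}

\subsection*{Several variables}

Let $y$ be a list of $s-1$ variables, and let $\deg_y$ denote total degree in
$y$. For an integer $w\ge1$, consider a matrix of order $n$ of the form
\begin{equation}\label{monic}
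P=\lambda^dI+\sum_{j=1}^dP_j(y)\lambda^{d-j},\qquad \deg_yP_j\le wj,
\qquad N=nd .
\end{equation}
Section 6 reduces the general problem to this case. Let $f_1,f_2,\dots$ be
the invariant factors of $P$ over $K(y)[\lambda]$. The matrices $X$ and $Y$
will not depend on $y$.

\begin{lemma}\label{deg}
(a) $\deg_yH_i\le w(i+d-1)$.

(b) $f_j\in K[y,\lambda]$, $\deg_\lambda f_j\le N/j$ and
$\deg_yf_j\le w\deg_\lambda f_j$.

(c) There is a nonzero $\rho\in\overline K[y]$ of degree at most $2wN^3$ with
the following property. If $\eta\in K^{s-1}$ and $\rho(\eta)\ne0$, then the
invariant factors of $P(\lambda,\eta)$ are the $f_j(\lambda,\eta)$.
\end{lemma}

\begin{proof}
(a) Write $P^{-1}=\sum_{j\ge0}Q_j\lambda^{-d-j}$. Then $Q_0=I$ and
$Q_j=-\sum_{h=1}^{\min(j,d)}P_hQ_{j-h}$, so $\deg_yQ_j\le wj$. Since $X$ and
$Y$ have degree less than $d$, only the $Q_j$ with $j\le i+d-1$ contribute to
$H_i$.

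(b) The $f_j$ are monic divisors of the monic polynomial $\det P$, so they lie
in $K[y,\lambda]$ by Gauss's lemma. Since $f_j^{\,j}$ divides $\det P$, we have
$j\deg_\lambda f_j\le N$. Give $\lambda$ the weight $w$ and each variable in
$y$ the weight $1$. The weighted degree of $f_j$ is at least
$w\deg_\lambda f_j$, and these numbers add up to $wN$. The weighted degree of
$\prod f_j=\det P$ is at most $wN$. So equality holds for each $j$.

(c) For $1\le k\le n$, the gcd of the minors of order $k$ in $K(y)[\lambda]$
is $\Delta_k=f_n\cdots f_{n-k+1}$. Let $g_1,g_2,\dots$ be these minors divided
by $\Delta_k$. They lie in $K[y,\lambda]$ and have weighted degree at most
$wN$. Let $g_1$ come from a principal minor, so that it is monic in $\lambda$.
If $g_1=1$, put $\rho_k=1$.

Otherwise, note that the $g_i$ have no common root in the algebraic closure of
$K(y)$. For each root of $g_1$, the vectors $(c_i)$ over $\overline K$ for
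which $g=\sum c_ig_i$ vanishes at that root form a proper subspace. As
$\overline K$ is infinite, some such $g$ has no root in common with $g_1$. Put
$\rho_k=\operatorname{Res}_\lambda(g_1,g)\ne0$. This is a determinant of order
at most $2N$ with entries of degree at most $wN$, and it lies in the ideal
generated by the $g_i$ in $\overline K[y,\lambda]$.

If $\rho_k(\eta)\ne0$, the $g_i(\lambda,\eta)$ are therefore coprime, and the
minors of order $k$ of $P(\lambda,\eta)$ have the gcd
$\Delta_k(\lambda,\eta)$. Take $\rho=\rho_1\cdots\rho_n$.
\end{proof}

We can now describe the algorithm. Suppose that $K$ is large enough for (F3)
whenever $mL<2N$, and that it contains a finite set $S$ with
$|S|\ge(10wN)^{s+3}$. Let $m_0$ be the power of two with $n\le m_0<2n$. For
$m=m_0,m_0/2,\dots,1$ put $L=dm_0/m$. Then $L\ge d$ and $N\le mL<2N$.

Choose $X\in K[\lambda]^{m_0\times n}$ and $Y\in K[\lambda]^{n\times m_0}$ of
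degree less than $d$, and a point $b\in K^{s-1}$. All coefficients and
coordinates are drawn independently and uniformly from $S$. Let $X_m$ consist
of the first $m$ rows of $X$, and $Y_m$ of the first $m$ columns of $Y$. Write
$X_mP^{-1}Y_m=\sum_iH_i^{[m]}\lambda^{-i-1}$. Fix sets $S_m\subseteq S$ with
$|S_m|=5wL$, and put
$$\Gamma_m=b+S_m^{\,s-1}.$$
For $s=1$ this grid is a single point.

The algorithm first finds $H_0^{[m_0]},\dots,H_{2d}^{[m_0]}$ by expanding
$XP(\lambda,\eta)^{-1}Y$ for all $\eta\in\Gamma_{m_0}$ and interpolating.
Step $m$, for $m=m_0,m_0/2,\dots,1$, starts from the polynomial matrices
$H_0^{[m]},\dots,H_{2L}^{[m]}$ and does the following.
\begin{enumerate}
\item Evaluate these matrices on $\Gamma_m$.
\item At each $\eta\in\Gamma_m$, apply Lemma \ref{line}. This gives
$H_0^{[m]}(\eta),\dots,H_{4L}^{[m]}(\eta)$ and the first $m$ invariant factors
of $P(\lambda,\eta)$.
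\item Interpolate the polynomials $f_j$ with $m/2<j\le m$.
\item If $m>1$, interpolate the leading blocks of order $m/2$ of
$H_0^{[m]},\dots,H_{4L}^{[m]}$, and pass them to step $m/2$.
\end{enumerate}
At the end it returns $f_1,\dots,f_n$ and their product $\det P$.

Call the random choice \emph{lucky} if, for every $m$ and every
$\eta\in\Gamma_m$, we have $\rho(\eta)\ne0$ and $(X_m,Y_m)$ is good for
$P(\lambda,\eta)$.

\begin{lemma}\label{lucky}
For a lucky choice the algorithm is correct. A choice is lucky with
probability at least $0.999$.
\end{lemma}

\begin{proof}
Suppose that the choice is lucky and that the input of step $m$ is correct.
By Lemmas \ref{line} and \ref{deg}(c), all values obtained at the grid points
are correct. By Lemma \ref{deg}(a,b),
$$\deg_yH_i^{[m]}\le w(4L+d-1)<5wL\quad(i\le4L),\qquad
\deg_yf_j\le \frac{wN}{j}<2wL\quad(j>m/2).$$
So both interpolations are exact, and correctness follows by induction.

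There are at most $2N(10wN)^{s-1}$ pairs $(m,\eta)$. Each $\eta$ is a fixed
translate of $b$. By the Schwartz--Zippel lemma, $\rho(\eta)=0$ has probability
at most $2wN^3/|S|$. For fixed $b$, Lemma \ref{good} shows that $(X_m,Y_m)$
fails to be good for $P(\lambda,\eta)$ with probability at most $2N/|S|$. The
sum of all these probabilities is at most
$8wN^4(10wN)^{s-1}/|S|<0.001$.
\end{proof}

\section{Evaluation in the ring $R[x_1,\dots,x_s]$}

We estimate step $k$ of the division-free algorithm. Write
$\Lambda_k=R_k[t]/(t^{8k})$, where $R_k=R[y]/(x_2^{8kp},\dots,x_s^{8kp})$.
One operation in $R_k$ costs $\sO((kp)^{s-1})$ operations in $R$.

The system (\ref{hank}) is solved by divide-and-conquer lifting, as in
\cite[\S4]{Vil}. Consider $\cH_LU\equiv B\bmod t^\sigma$, where $B$ has $m$
columns and $\sigma$ is a power of two. For $\sigma=1$, Lemma \ref{deform}(a)
shows that it suffices to reverse the blocks of $B$. For $\sigma>1$, first
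find a solution $U_0$ modulo $t^{\sigma/2}$. Then solve modulo $t^{\sigma/2}$
for the right side $(B-\cH_LU_0)/t^{\sigma/2}$ to get $U_1$, and return
$U_0+t^{\sigma/2}U_1$. The division by $t^{\sigma/2}$ only shifts coefficients.

The product by the block Hankel matrix $\cH_L$ is read off from a product of
matrix polynomials of order $m$ and degree $O(L)$. Hence each of the
$\log_2(8k)$ levels of the recursion costs $\sO(m^\omega Lk)$ operations in
$R_k$. The same bound covers Lemma \ref{cont} and, for $k=1$, the initial
expansion. Since $m=n/k$ and $L=O(kp)$, step $k$ costs
\begin{equation}\label{Tk}
T_k=\sO\big((n/k)^\omega\cdot kp\cdot k\cdot(kp)^{s-1}\big)
=\sO\big(n^\omega k^{s+1-\omega}p^s\big)
\end{equation}
operations in $R$. The sum over $k=1,2,4,\dots,n$ is
$\sO((n^\omega+n^{s+1})p^s)$. No division or test occurs. This proves part 1
of the Theorem.

\section{Evaluation in the ring $K[x_1,\dots,x_s]$}

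\begin{proposition}\label{prop}
Over any field $K$, the invariant factors and the determinant of a matrix
(\ref{monic}) can be computed in $\sO((n^\omega+n^s)d^sw^{s-1})$ operations,
with error probability at most $1/10$.
\end{proposition}

\begin{proof}
If $K$ is too small for Section 4, pass to an extension of degree
$O(\log(wN))$. Its defining polynomial is found by random search in
polylogarithmic time, with failure probability at most $0.01$
\cite[Ch.~14]{GG}. The extension changes the cost by logarithmic factors only.

Consider a lucky choice. Step $m$ evaluates and interpolates $O(m^2L)$
polynomials in $y$ on a grid of $(5wL)^{s-1}$ points, and applies Lemma
\ref{line} at each point. Its expected cost is
$$\sO\big(m^\omega L\,(wL)^{s-1}\big)=\sO\big(m^{\omega-s}n^sd^sw^{s-1}\big).$$
The initial expansion satisfies the same bound with $m=m_0$. The sum over $m$
is $\sO((n^\omega+n^s)d^sw^{s-1})$.

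Multiply the nonconstant $f_j$ along a balanced binary tree. At each level the
degrees $\nu_i$ in $\lambda$ of the products add up to at most $N$, and their
degrees in $y$ are at most $w\nu_i$. A level therefore costs
$\sO(\sum\nu_i^sw^{s-1})=\sO(N^sw^{s-1})$.

Stop with an arbitrary answer if a step cannot be carried out, or if the time
exceeds $100$ times the above bound on its expectation. For a lucky choice
this has probability at most $0.01$, by Markov's inequality. Lemma \ref{lucky}
completes the proof.
\end{proof}

Now let $A$ be any matrix over $K[x_1,\dots,x_s]$ as in the Theorem. Put
$d=sp$, $w=1$ and $N=nd$, and extend $K$ if necessary, as above. Choose
$a\in S^s$ at random. If $\det A(a)=0$, return $0$. This is always correct
when $\det A=0$, and otherwise it happens with probability at most $N/|S|$.

If $\det A(a)\ne0$, write
$$A(a)^{-1}A(a+x)=I+B_1(x)+\dots+B_d(x),$$
where $B_j$ is homogeneous of degree $j$. This takes $n^2$ shifts of the
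variables, one inversion and $(p+1)^s$ products of constant matrices, that is,
$\sO(n^\omega p^s)$ operations. The matrices $P_j(y)=B_j(1,y)$ define a matrix
$P$ of the form (\ref{monic}), and
$$\det P=\sum_{j=0}^Nc_j(1,y)\lambda^{N-j},$$
where $c_j$ is the homogeneous part of degree $j$ of $\det A(a+x)/\det A(a)$.
Proposition \ref{prop} gives all $c_j(1,y)$, hence all coefficients of the
$c_j$. We multiply by $\det A(a)$ and shift the variables back, in $\sO(N^s)$
operations. The total error probability is less than $1/3$. This proves part 2
of the Theorem.

Taking instead $P=\lambda I-B(y)$, $d=1$, $w=rp$ and $s=r+1$ in Proposition
\ref{prop}, we get the following.

\begin{corollary}
Let $r\ge1$ be fixed, and let $B$ be a matrix of order $n$ over
$K[y_1,\dots,y_r]$ of degree at most $p$ in each variable. Its characteristic
polynomial and its Frobenius form over $K(y_1,\dots,y_r)$, without a
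transformation matrix, can be computed by a Monte Carlo algorithm in
$\sO((n^\omega+n^{r+1})p^r)$ operations. For $r=1$ this is $\sO(n^\omega p)$.
\end{corollary}

\section{Lower bound in the ring $K[x_1,\dots,x_s]$}

Let $K$ be infinite. By an algebraic algorithm we mean a finite computation
tree with arithmetic operations, constants from $K$ and zero tests, possibly
chosen at random from a finite family. Its cost is the worst-case number of
arithmetic operations. The last assertion of the Theorem follows from the next
proposition, whose proof adapts the reduction of Baur and Strassen \cite{BS}.

\begin{proposition}
An algebraic algorithm that returns the coefficients of $\det A$ with positive
probability on every input has cost at least $(np+1)^s$. For $n\ge6$ it also
has cost at least $(p+1)^s\lfloor n/3\rfloor^{\omega_K}/6$.
\end{proposition}

\begin{proof}
The generic path of each tree is a straight-line program with divisions.
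Since $K$ is infinite, there is an input that follows all these paths and at
which every output that is not identically correct is wrong. Some tree is
correct on this input. So one of the programs computes all coefficients of the
generic determinant. Let $\tau$ be its length.

These $(np+1)^s$ coefficients are forms of degree $n\ge2$ in the inputs. They
are nonzero and distinct, as one sees by taking for $A$ diagonal matrices of
monomials. Each needs its own operation, which gives the first bound.

Let $A_1,\dots,A_r$ be the values of $A$ on a product grid with $p+1$ points
in each coordinate, so that $r=(p+1)^s$. Passing to their entries is an
invertible linear change of the inputs, and $\sum_i\det A_i$ is a linear
combination of the outputs. So this sum is computed with at most $\tau$
nonscalar operations. By \cite{BS}, all its partial derivatives, that is, all
the matrices $\adj A_i$, are computed with at most $3\tau$ nonscalar
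operations.

Choose invertible constant matrices $U_1,\dots,U_r$ at which this program
makes no division by zero. Put $h=\lfloor n/3\rfloor$ and substitute
$$A_i=U_i(I+E_i),\qquad
E_i=\begin{pmatrix}0&B_i&0\\0&0&C_i\\0&0&0\end{pmatrix},$$
where $B_i$ and $C_i$ are matrices of indeterminates of order $h$, and $E_i$
is bordered with zeros up to order $n$. The program remains defined, since it
is defined at $E_1=\dots=E_r=0$. We have $\adj A_i=(I-E_i+E_i^2)\adj U_i$, so
the $r$ independent products $B_iC_i$ are obtained with at most $3\tau$
nonscalar operations.

Divisions do not help in computing quadratic forms over an infinite field
\cite{Str}, and the rank of a bilinear map is at most twice its nonscalar
complexity \cite[Ch.~14]{BCS}. So the direct sum of these $r$ products has
rank at most $6\tau$. Its rank is at least $rh^2>r$, and Sch\"onhage's
asymptotic sum inequality \cite{Sch} therefore gives $rh^{\omega_K}\le6\tau$.
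\end{proof}

\section{Evaluation in the ring $\ZZ[x_1,\dots,x_s]$, deterministic case}

Let the coefficients of $A$ be less than $2^l$ in absolute value. In the
notation of Section 3, put
$$\beta=l+\lceil\log_2(n^2q^s)\rceil .$$
The sum of the absolute values of the coefficients is a submultiplicative norm
on Laurent polynomials. It is at most $1$ for the entries of $G$ and at most
$q^s2^l$ for those of $A$. Hence it is at most $2^{j\beta}$ for the entries of
$G(AG)^j$, and at most $n!\,(q^s2^l)^n\le2^{n\beta}$ for $\det A$.

Only the terms of (\ref{neu}) with $j<8k$ contribute to
$H_0^{(k)},\dots,H_{4L}^{(k)}$. So every integer that step $k$ passes on or
returns has absolute value at most $2^{(8k-1)\beta}<2^{8k\beta-1}$. Step $k$
makes no divisions, so we may carry it out modulo $2^{8k\beta}$ and recover
these integers as symmetric residues. The initial expansion is treated with
step $1$.

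One operation modulo $2^{8k\beta}$ takes $\sO(k\beta)$ bit operations. By
(\ref{Tk}) with $\omega=3$, the total is
$$\sum_{k=1,2,4,\dots,n}\sO\big(n^3k^{s-1}p^s\beta\big)
=\sO\big(n^{s+2}p^sl\big).$$
This proves part 3 of the Theorem.

\section{Evaluation in the ring $\ZZ[x_1,\dots,x_s]$, modular case}

Take the first $\mu=n\beta+2$ primes. They have $O(\log\mu)$ bits, and their
product exceeds $2^{n\beta+1}$. Reducing the $n^2q^s$ input coefficients modulo
all of them takes $\sO(n^3p^sl)$ bit operations \cite[Ch.~10]{GG}. For each
prime, apply part 2 with error probability at most $1/(3\mu)$. Then recover
the $(np+1)^s$ coefficients by the Chinese remainder theorem, in $\sO(n\beta)$
bit operations each. The total is $\sO((n^{\omega+1}+n^{s+1})p^sl)$. This
proves part 4 of the Theorem.

For $s\ge3$ and $l\ge2$ this bound is optimal up to logarithmic factors.
Indeed, for $A=2^{l-1}\prod_j(1+x_j+\dots+x_j^p)\cdot I$ the determinant has
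$(np+1)^s$ coefficients, each of more than $n(l-1)$ bits.

\section{Conclusion}

The table compares the bounds, without logarithmic factors. The earlier ones
result from applying \cite{Vil,LNZ,KV} as described in the Introduction,
together with Chinese remaindering over $\ZZ$. The entries in parentheses are
for bounded $p$. The modular estimate of \cite[\S8]{Mal95} is left out, because
it counts $snp$ evaluation points where dense interpolation needs $(np+1)^s$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
coefficients, type of algorithm & $s$ & earlier & this paper\\
\hline
ring, division-free & $1$ & $n^3p$ & $n^\omega p$\\
ring, division-free & $\ge2$ & $n^{s+2}p^s$ & $n^{s+1}p^s$\\
\hline
field, deterministic & $\ge2$ & $n^{s+\omega-1}p^s$ & $n^{s+1}p^s$\\
field, Monte Carlo & $2$ & $n^{\omega+1}p^2$ \ $(n^{\kappa})$ & $n^\omega p^2$\\
field, Monte Carlo & $\ge3$ & $n^{s+\omega-1}p^s$ \ $(n^{s+\kappa-2})$ & $n^sp^s$\\
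\hline
$\ZZ$, deterministic & $\ge1$ & $n^{s+\omega}p^sl$ & $n^{s+2}p^sl$\\
$\ZZ$, Monte Carlo & $\ge3$ & $n^{s+\omega}p^sl$ \ $(n^{s+\kappa-1}l)$ & $n^{s+1}p^sl$\\
\hline
\end{tabular}
\end{center}

Over an infinite field, the exponent of $n$ in the Monte Carlo complexity of
the dense determinant in $s$ variables is thus exactly $\max(\omega_K,s)$.
We do not know whether a deterministic or Las Vegas algorithm can reach it for
$s\ge2$. Nor do we know the optimal bit complexity over $\ZZ$ for $s=1,2$.

\end{document}
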